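# On the number of steps needed to reduce the natural merit function

Claude

*Autonomous unpublished manuscript*

**Abstract** For a solvable monotone affine complementarity problem, every stationary point of the natural merit function is a solution. We study how many straight steps may nevertheless be needed to halve the residual. Let $n$ be the number of complementary pairs, let $R$ bound the initial distance to a solution (dual slacks excluded), and put $\Lambda=\sqrt n+R$. For paths in the initial level set, the worst case is of order $\Lambda^{1/2}$ when $R\le n^2$. For descent paths whose steps do not increase the linearized residual, it is of order $\Lambda^{2/3}$ when $R\le n^{3/2}$. Arbitrary descent paths may need order $\Lambda^{4/7}$ steps when $R\le n^{7/4}$, and this is sharp for linear programs enlarged by one suitably initialized idle variable. The lower bounds come from continuous knapsack problems. The upper bounds are existence results.

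**Keywords** Complementarity problems · Merit functions · Lower bounds · Gauss–Newton methods

**Mathematics Subject Classification (2020)** 90C33 · 90C05 · 90C60

## 1 Introduction

We consider the affine complementarity problem of finding $z=(x,y,w)\in\mathbb R^{n+m+n}$ such that

$$H(z):=\begin{pmatrix}q+Mx-A^\top y-w\\ Ax-b\end{pmatrix}=0,\qquad x^\top w=0,\qquad x,w\ge0. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$ has rank $m<n$, and $M$ is positive semidefinite but not necessarily symmetric. For $M=0$, these are the optimality conditions of a linear program. The natural merit function is

$$f(z)=\|F(z)\|^2,\qquad F(z)=(H(z)^\top,x_1w_1,\dots,x_nw_n)^\top,$$

and it is minimized over $\Omega=\{z:\ x,w\ge0\}$.

Andreani, Júdice, Martínez and Patrício [4, Theorem 3] proved that, if (1) has a solution, then every stationary point of $f$ over $\Omega$ is a solution. Related results appear in [8,12]. A method that reduces $f$ can therefore always make progress. We ask how far this statement can be strengthened to a bound on the number of steps.

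A *path* from a nonsolution $z^0\in\Omega$ is a chain of segments $[z^0,z^1],\dots,[z^{N-1},z^N]$ in $\Omega$. It *halves the residual* if $\|F(z^N)\|\le\|F(z^0)\|/2$. We distinguish three classes, each contained in the previous one.

(i) A path is *$\Gamma$-bounded*, where $\Gamma\ge1$, if $\|F\|\le\Gamma\|F(z^0)\|$ at all its points.

(ii) It is a *descent path* if $f$ is nonincreasing along it.

(iii) It is a *Gauss–Newton descent path* if it is a descent path and, for every $k$,

$$\|F(z^k)+F'(z^k)(z^{k+1}-z^k)\|\le\|F(z^k)\|. \tag{2}$$

We say that $z^0$ is *within distance $R$* of a solution $z^*$ if $\|(x^0-x^*,y^0-y^*)\|\le R$, and we write $\Lambda=\sqrt n+R$. The table gives our bounds, up to absolute constants, on the least number of segments that halve the residual in the worst case.

| Class | Lower bound | Upper bound | Range of the lower bound |
|---|---|---|---|
| (i) | $1+(\Lambda/\Gamma)^{1/2}$ | $1+(\Lambda/\Gamma)^{1/2}$ | $0<R\le\Gamma n^2$ |
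| (ii) | $\Lambda^{4/7}$ | $\Lambda^{2/3}$ | $0<R\le n^{7/4}$ |
| (iii) | $\Lambda^{2/3}$ | $\Lambda^{2/3}$ | $0<R\le n^{3/2}$ |

The gap in class (ii) closes at $\Lambda^{4/7}$ for linear programs enlarged by one suitably initialized idle variable. For starting points on the central path, the three lower bounds are of order $n^{1/4}$ (for fixed $\Gamma$), $n^{2/7}$ and $n^{1/3}$.

Counting the segments of descent paths is an idea used by Jarre [10]. He obtained an exponential lower bound for a variant of Nesterov's Chebyshev–Rosenbrock quartic, which has a single stationary point.

In linear programming, Todd and Ye [14] proved a lower bound of order $n^{1/3}$ for a family of primal-dual methods with prescribed search directions. Class (iii) allows any direction compatible with descent and (2). Deza, Nematollahi and Terlaky [7] used repeated constraints to bend the central path, and our repeated columns are the dual form of that device.

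Exponential lower bounds for polygonal curves near central paths were proved in [1,3], and their number of segments is related to iteration complexity in [2]. Those results require the curve to keep away from the boundary, which a level set of $f$ does not. Indeed, Theorem 2 shows that $O(n^{1/4})$ segments in the level set always suffice from a feasible point. We know of no earlier matching bounds for the classes above.

The lower bounds are proved in Section 2 and the upper bounds in Section 3. Section 4 discusses the consequences for algorithms.

**Notation**

The norm $\|\cdot\|$ is Euclidean. Products, powers and minima of vectors, such as $xw$, $v^2$ and $\min\{v,h\}$, are componentwise. For two points $z,z'$ we write $\Delta x=x'-x$, and similarly for $y,w,z$. The central path consists of the points of $\Omega$ with $H=0$ and $x_1w_1=\dots=x_nw_n>0$.

## 2 The continuous knapsack problem and the natural merit function

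We first show that each class of paths limits the vectors $w\Delta x$. Assign the exponents $\alpha=0$, $1/4$ and $1/2$ to classes (i), (ii) and (iii), respectively.

**Lemma 1** *Suppose that $\|F\|\le\Phi$ on a path with $N$ segments that belongs to the class with exponent $\alpha$. Then*

$$\sum_{k=0}^{N-1}\|w^k(x^{k+1}-x^k)\|\le11\,\Phi N^{1-\alpha}. \tag{3}$$

*Proof* Let $[z,z']$ be one of the segments. At its midpoint, the $i$-th product is

$$\tfrac14(x_i+x_i')(w_i+w_i')\ge\tfrac14w_i|\Delta x_i|.$$

Hence $\|w\Delta x\|\le4\Phi$, which settles class (i).

For the other classes, let $\varphi(t)=f(z+t\Delta z)$ and $\ell=\varphi(0)-\varphi(1)$. The polynomial $\varphi$ has degree at most four and maps $[0,1]$ onto an interval of length $\ell$. Its coefficient of $t^4$ is $\|\Delta x\Delta w\|^2$.

By the Markov inequalities [13], a polynomial of degree at most four that is bounded by $1$ on $[-1,1]$ has first, second and fourth derivatives bounded there by $16$, $80$ and $192$. After rescaling,

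$$|\varphi'(0)|\le16\ell,\qquad|\varphi''(0)|\le160\ell,\qquad\|\Delta x\Delta w\|^2\le64\ell. \tag{4}$$

Put $J=\|F'(z)\Delta z\|^2$ and $B=(xw)^\top(\Delta x\Delta w)$. Then $\varphi''(0)=2(J+2B)$ and

$$J\ge\|w\Delta x+x\Delta w\|^2\ge\|w\Delta x\|^2+2B.$$

Therefore

$$\|w\Delta x\|^2\le J-2B,\qquad|J+2B|\le80\ell. \tag{5}$$

By (4), $|B|\le8\Phi\sqrt\ell$. Since $\ell\le\Phi^2$, it follows from (5) that

$$\|w\Delta x\|^2\le80\ell+4|B|\le112\,\Phi\sqrt\ell.$$

If (2) also holds, then $J\le-\varphi'(0)\le16\ell$, and (5) gives

$$\|w\Delta x\|^2\le2J+80\ell\le112\,\ell.$$

In both classes, $\|w\Delta x\|\le11\Phi(\ell/\Phi^2)^\alpha$. The decreases $\ell$ of all segments add up to at most $\Phi^2$, so Hölder's inequality yields (3). □

Next we construct linear programs in which the left side of (3) must be large unless there are many segments.

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $R>0$ and $\Gamma\ge1$. Choose one of the classes (i), (ii), (iii), and set, respectively,*

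$$T=(\Lambda/\Gamma)^{1/2},\qquad T=\Lambda^{4/7},\qquad T=\Lambda^{2/3}.$$

*There exist a linear program with at most $n$ variables and a nonempty bounded feasible set, and a nonsolution $z^0\in\Omega$ within distance $R$ of a solution, such that every path of that class from $z^0$ that halves the residual has at least $c\min\{n,T\}$ segments. If $R\le\sqrt n$, then $z^0$ can be taken on the central path.*

*Proof* We begin with a scaling observation. Let $\varepsilon>0$ and let $S$ be a positive diagonal matrix. Replace the data and variables of a linear program by

$$(SA/\varepsilon,\ Sb,\ q/\varepsilon),\qquad(\varepsilon x,\ S^{-1}y,\ w/\varepsilon). \tag{6}$$

This multiplies the dual residual by $1/\varepsilon$ and the primal residual by $S$. It preserves segments, the central path, and the vectors $xw$ and $w\Delta x$. We may thus work in the original variables with a weighted $F$, provided that distances are measured in $(\varepsilon x,S^{-1}y)$.

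Put $\Gamma=1$ in classes (ii) and (iii), so that $T=(\Lambda/\Gamma)^{1/(2-\alpha)}$ in all cases. Let $K=\lfloor\min\{n,T\}/20\rfloor$. Then

$$\Gamma K^2/\Lambda\le K^\alpha. \tag{7}$$

We may assume that $K$ exceeds any fixed constant. Otherwise, for small $c$, the assertion only requires one segment, and a central point of any program on $\{x\ge0:x_1+x_2=1\}$, scaled by (6), suffices.

Consider the continuous knapsack problem

$$\begin{array}{ll}
\text{Minimize}&\displaystyle\sum_{j=1}^Kj\,x_j^++8K\sum_{i=1}^p\zeta_i\\[2mm]
\text{subject to}&\displaystyle\sum_{j=1}^Kx_j^+-\sum_{i=1}^p\zeta_i=\beta,\\[2mm]
&x_j^++x_j^-=1\quad(j=1,\dots,K),\qquad x^+,x^-,\zeta\ge0.
\end{array} \tag{8}$$

Its feasible set is bounded and its constraint matrix has full row rank. Let $y_0$ be the multiplier of the first constraint and $y_1,\dots,y_K$ the others. The dual equations are

$$w_j^+=j-y_0-y_j,\qquad w_j^-=-y_j,\qquad w_i^\zeta=8K+y_0. \tag{9}$$

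Give weight $\omega$ to the first constraint, and weight $1/\varepsilon$ to all other equations in (8) and (9).

We choose $p,\beta,\omega$ and $z^0$ below so that $\Phi:=2\Gamma\|F(z^0)\|$ does not depend on $\varepsilon$. Let $\eta=1/(8K)$ and take $\varepsilon\le\eta/\Phi$. Wherever $\|F\|\le\Phi$, each equation with weight $1/\varepsilon$ then holds with error at most $\eta$. In particular,

$$|w_j^+-w_j^--(j-y_0)|\le\tfrac14. \tag{10}$$

We claim that the choices can be made so that, for every path of the given class that halves the residual,

$$\Phi\le448K^\alpha\quad\text{and}\quad\sum_jx_j^+\ \text{ falls by at least }K/3\text{ from }z^0\text{ to }z^N. \tag{11}$$

*Case 1: $R>\sqrt n$.* Take $p=0$, $\beta=1/2$ and $\omega=2K/R$. Define $z^0$ by

$$x_j^+=1,\quad x_j^-=0,\quad y_0=K,\quad y_j=j-K,\quad w_j^+=0,\quad w_j^-=K-j.$$

All products vanish and only the first constraint is violated. Hence

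$$\|F(z^0)\|=\omega(K-\tfrac12)\le4K^2/\Lambda.$$

There is a solution with $x^+=(1/2,0,\dots,0)$, $y_0=1$ and $y_j=0$ for $j\ge1$. Its scaled distance from $z^0$ is at most $K/\omega+O(\varepsilon)$, which is below $R$ for small $\varepsilon$. Halving the residual lowers $\sum_jx_j^+$ by at least $(K-1/2)/2$. Together with (7), this proves (11).

*Case 2: $R\le\sqrt n$.* Take $p=n-2K\ge9n/10$, $\beta=-9K$ and $\omega=1/\varepsilon$. The primal and dual programs are strictly feasible, so the central path exists. Let $z^0$ be its point with all products equal to $\mu=100K^2/p$. Its scaled distance from a fixed solution is $O(\varepsilon)$, and

$$\|F(z^0)\|=\sqrt n\,\mu\le112K^2/\sqrt n\le224K^2/\Lambda.$$

By (7), $\Phi\le448K^\alpha$.

At $z^0$ we have $(8K+y_0)\sum_i\zeta_i=100K^2$ and $\sum_i\zeta_i\le10K$. Thus $y_0\ge2K$ and $w_j^-\ge K$. It follows that $x_j^-\le\Phi/K$, so $\sum_jx_j^+\ge K-\Phi$.

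At $z^N$ we have $x^\top w\le\sqrt n\|F\|\le n\mu/2\le56K^2$. If $y_0\ge-K$ there, then

$$x^\top w\ge\zeta^\top w^\zeta\ge(9K-\eta)(7K-\eta)>56K^2,$$

a contradiction. Thus $y_0<-K$, and (10) gives $w_j^+\ge K$. Consequently $\sum_jx_j^+\le\Phi$ at $z^N$. Since $K-2\Phi\ge K/3$ for large $K$, (11) holds.

It remains to bound the progress along one segment $[z,z']$. Evaluate $y_0$ and $w$ at $z$. At most one index $j$ satisfies $|j-y_0|<1/2$, and for that index $|\Delta x_j^+|\le1+\eta$.

For every other index, (10) gives $\max\{w_j^+,w_j^-\}\ge|j-y_0|/2$. Since $|\Delta x_j^++\Delta x_j^-|\le2\eta$,

$$|\Delta x_j^+|\le2\eta+\frac{2\max\{|w_j^+\Delta x_j^+|,\ |w_j^-\Delta x_j^-|\}}{|j-y_0|}.$$

Over these indices, $\sum_j(j-y_0)^{-2}\le2\sum_{i\ge0}(i+1/2)^{-2}=\pi^2$. By the Cauchy–Schwarz inequality,

$$\sum_{j=1}^K|\Delta x_j^+|\le2+7\|w\Delta x\|.$$

Summing over the segments and using (3) and (11), we obtain

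$$K/3\le2N+77\cdot448\,K^\alpha N^{1-\alpha}.$$

As $\alpha\le1/2$, the ratio $N/K$ is bounded below by a positive absolute constant. □

## 3 Monotone problems and paths with few segments

In this section, $z^0\in\Omega$ is a nonsolution within distance $R$ of a solution $z^*$ of (1). We make two reductions.

First, $z^0$ is not stationary, by [4, Theorem 3]. Hence $\nabla f(z^0)^\top(z'-z^0)<0$ for some $z'\in\Omega$, and by continuity we may take $x',w'>0$. A sufficiently short segment toward $z'$ is a Gauss–Newton descent path and increases $\Lambda$ by a factor of at most $9/8$. At this cost, we may assume $x^0,w^0>0$.

Second, dividing $M,q,A,b$ and $w$ by a positive number divides $F$ by that number and leaves $x,y$ unchanged. We may therefore assume $\|F(z^0)\|=1$.

Define

$$a=\|H(z^0)\|,\qquad v^0=\sqrt{x^0w^0},\qquad\lambda(z)=H(z^0)^\top\begin{pmatrix}x-x^*\\y-y^*\end{pmatrix}.$$

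Then

$$a^2+\|(v^0)^2\|^2=1,\qquad\|v^0\|^2\le\sqrt n,\qquad\lambda(z^0)\le R. \tag{12}$$

Moreover, any two points satisfy

$$\begin{pmatrix}\Delta x\\\Delta y\end{pmatrix}^{\!\top}(H(z')-H(z))=\Delta x^\top M\Delta x-\Delta x^\top\Delta w\ge-\Delta x^\top\Delta w. \tag{13}$$

Our paths pass through weighted centers, parametrized by square roots of the products as in target-following methods [9]. The next lemma is standard in interior-point theory (see [11] for the linear complementarity problem). We include a proof for the form (1).

**Lemma 2** *For $\tau\in(0,1]$ and $v>0$ there is a unique point $z(\tau,v)\in\Omega$ with $H=\tau H(z^0)$ and $xw=v^2$. It depends continuously on $(\tau,v)$.*

*Proof* The Jacobian $F'(z)$ is nonsingular when $x,w>0$. Indeed, $F'(z)\Delta z=0$ and (13) imply $0\le\Delta x^\top\Delta w=-\sum_iw_i\Delta x_i^2/x_i$. Thus $\Delta x=\Delta w=0$, and $\Delta y=0$ by the rank assumption.

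The affine set $\{H=\tau H(z^0)\}$ contains $\hat z=z^*+\tau(z^0-z^*)$, with $\hat x,\hat w>0$. On this set, (13) gives $x^\top w\ge\hat w^\top x+\hat x^\top w-\hat x^\top\hat w$. Hence $x^\top w-\sum_iv_i^2\log(x_iw_i)$ has compact level sets on the part where $x,w>0$, and it attains its minimum there. Since $F'$ is nonsingular, the products can be varied independently within the affine set. The minimizer therefore satisfies $xw=v^2$.

For two points with the same positive products, $\Delta x_i\Delta w_i<0$ unless $\Delta x_i=\Delta w_i=0$. Thus (13) gives uniqueness. Continuity follows from the inverse function theorem. □

We have $z(1,v^0)=z^0$, and we set $z(0,0)=z^*$. For $z=z(\tau,v)$ and $z'=z(\tau',v')$, define

$$E_i=\Big(\sqrt{x_iw_i'}-\sqrt{x_i'w_i}\Big)^2,\qquad\mathcal E=\sum_iE_i.$$

Direct expansion shows that the vector of products at $(1-t)z+tz'$ is

$$\big((1-t)v+tv'\big)^2+t(1-t)E. \tag{14}$$

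Also $E_i=(v_i-v_i')^2-\Delta x_i\Delta w_i$. By (13),

$$0\le\mathcal E\le D(z,z'):=\|v-v'\|^2+(\tau-\tau')\big(\lambda(z)-\lambda(z')\big). \tag{15}$$

The following subdivision lemma does not require continuity, which may fail at $z^*$.

**Lemma 3** *Let $\psi:[0,1]\to\mathbb R$ be nonincreasing, let $\Psi=\psi(0)-\psi(1)$, and let $r\ge1$ be an integer. Then $[0,1]$ can be divided into at most $2r$ intervals $[u,u']$ such that*

$$u'-u\le1/r,\qquad(u'-u)\big(\psi(u)-\psi(u')\big)\le\Psi/r^2.$$

*Proof* Start with $r$ equal intervals, which suffice if $\Psi=0$. Otherwise, if $\psi$ falls by $\Psi_j$ on the $j$-th interval, divide that interval into $\max\{1,\lceil r\Psi_j/\Psi\rceil\}$ equal parts. Both inequalities hold, and the number of parts is at most $\sum_j(1+r\Psi_j/\Psi)=2r$. □

We can now match the lower bound for class (i). The path even reaches the solution.

**Theorem 2** *Let $z^0\in\Omega$ be within distance $R$ of a solution $z^*$ of (1). For every $\Gamma\ge1$, there is a $\Gamma$-bounded path from $z^0$ to $z^*$ with at most $3+6\sqrt{\Lambda/\Gamma}$ segments.*

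*Proof* Make the two reductions above. For $u\in[0,1]$, let

$$z_u=z\big(1-u^6,(1-u^4)v^0\big),\qquad\psi(u)=\lambda(z_u)-\tfrac43u^2\|v^0\|^2.$$

Let $u<u'$. The inequality $3(s+s')^2\le4(s^2+ss'+s'^2)$, with $s=u^2$ and $s'=u'^2$, gives

$$(u'^4-u^4)^2\le\tfrac43(u'^6-u^6)(u'^2-u^2).$$

Hence (15), applied to $z_u$ and $z_{u'}$, yields

$$0\le\mathcal E\le(u'^6-u^6)\big(\psi(u)-\psi(u')\big).$$

In particular, $\psi$ is nonincreasing. By (12), $\psi(0)-\psi(1)\le4\Lambda/3$.

Apply Lemma 3 with $r=\lceil\sqrt{8\Lambda/\Gamma}\,\rceil$, and join consecutive points $z_u,z_{u'}$. Since $u'^6-u^6\le6u'^5(u'-u)$, each segment has $\mathcal E\le\Gamma u'^5$.

At the point $(1-t)z_u+tz_{u'}$, put

$$\xi=(1-t)u^4+tu'^4,\qquad\sigma=(1-t)u^6+tu'^6.$$

Then $0\le\sigma\le\xi\le1$ and $tu'^5\le\sqrt{\xi\sigma}$. By (14) and the Cauchy–Schwarz inequality,

$$\|xw\|^2\le\Gamma^2\Big((1-\xi)\sqrt{1-a^2}+\sqrt{\xi\sigma}\Big)^2\le\Gamma^2\big((1-\xi)(1-a^2)+\sigma\big).$$

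Since $\|H\|=(1-\sigma)a$, we conclude that

$$f\le\Gamma^2\big((1-\sigma)a^2+(1-\sigma)(1-a^2)+\sigma\big)=\Gamma^2.$$

There are at most $2+2\sqrt{8\Lambda/\Gamma}$ segments. The first reduction adds one segment and replaces $\Lambda$ by at most $9\Lambda/8$, which gives the stated bound. □

The function $f$ may rise inside the segments just constructed. To prevent this, we first lower the largest products and then reduce the infeasibility.

**Theorem 3** *There is an absolute constant $C$ such that, from every nonsolution $z^0\in\Omega$ within distance $R$ of a solution of (1), some Gauss–Newton descent path with at most $C\Lambda^{2/3}$ segments halves the residual.*

*Proof* Make the two reductions. Consider $z=z(\tau,v)$ and $z'=z(\tau',v')$ with $\tau'\le\tau$, $v/2\le v'\le v$ and $\|v\|_\infty\le h$. Let $\delta=v-v'$. We claim that $[z,z']$ is a Gauss–Newton descent path whenever

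$$h^2\mathcal E+\mathcal E^2\le\tau'(\tau-\tau')a^2+\sum_iv_i'^3\delta_i. \tag{16}$$

Indeed, (14) gives, for $t\in[0,1]$,

$$\frac12\frac{d}{dt}f(z+t\Delta z)\le-\tau'(\tau-\tau')a^2-2\sum_iv_i'^3\delta_i+h^2\mathcal E+\tfrac14\mathcal E^2\le0.$$

Furthermore, $F(z)+F'(z)\Delta z=(\tau'H(z^0),\ v^2-2v\delta+E)$, where $0\le v^2-2v\delta\le v^2$. Therefore

$$\|F(z)+F'(z)\Delta z\|^2-f(z)\le-(\tau^2-\tau'^2)a^2-2\sum_iv_i^3\delta_i+2h^2\mathcal E+\mathcal E^2\le0.$$

This proves the claim.

*Phase 1.* We use points $z=z(\tau,v)$ with $v=\min\{v^0,h\}$ and $\tau\in[1/4,1]$, starting from $\tau=h=1$. Given such a point, put

$$\theta=h^{4/3}/4,\qquad h'=(1-\theta)h\ge3h/4,\qquad v'=\min\{v^0,h'\}.$$

Let $\tau'$ be the largest number in $[1/4,\tau]$ with $\lambda(z(\tau',v'))\le\lambda(z)$, or let $\tau'=1/4$ if there is none. By continuity, $\tau'<\tau$ implies $\lambda(z')\ge\lambda(z)$. Thus (15) gives $\mathcal E\le\|\delta\|^2$. The rule also ensures that every vertex has $\tau=1/4$ or $\lambda\le R$.

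If $\delta_i>0$, then $\delta_i\le\theta h$ and $v_i'=h'<v_i^0$. By (12), there are at most $h'^{-4}$ such indices. Consequently,

$$\mathcal E\le\theta h\|\delta\|_1,\qquad\mathcal E\le\theta^2h^2/h'^4.$$

It follows that

$$h^2\mathcal E+\mathcal E^2\le\Big(\theta+\frac{\theta^3}{h'^4}\Big)h^3\|\delta\|_1\le\Big(\frac14+\frac4{81}\Big)h^3\|\delta\|_1\le h'^3\|\delta\|_1,$$

so (16) holds.

Each step increases $h^{-4/3}$ by at least $\frac43\theta h^{-4/3}=\frac13$. After at most $3(4\Lambda)^{2/3}$ steps, we have $h^2\le1/(4\Lambda)$, and hence $\|xw\|\le\sqrt n\,h^2\le1/4$. Let $\bar\tau$ be the final value of $\tau$. If $\bar\tau a\le1/4$, the residual has been halved.

*Phase 2.* Otherwise, $\bar\tau>1/4$, $a>1/4$, and the current point has $\lambda\le R$. Keep $v$ fixed. By Lemma 2 and (15), $\lambda(z(\tau,v))$ is continuous and nondecreasing in $\tau$. The inequality $D(z(1/4,v),z^*)\ge0$ gives $\lambda(z(1/4,v))\ge-4\sqrt n$. Thus $\lambda$ varies by at most $4\Lambda$ on $[1/4,\bar\tau]$.

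Let $r=\lceil128\Lambda^{2/3}\rceil$. Divide $[1/4,\bar\tau]$ into at most $2r$ intervals $[\tau',\tau]$ of length at most $1/r$, on each of which $\lambda$ varies by at most $4\Lambda/r$. For the corresponding segments, (15) gives $\mathcal E\le4\Lambda(\tau-\tau')/r$. Hence

$$h^2\mathcal E+\mathcal E^2\le(\tau-\tau')\Big(\frac1r+\frac{16\Lambda^2}{r^3}\Big)\le\frac{\tau-\tau'}{64}\le\tau'(\tau-\tau')a^2,$$

and (16) holds again. At the last point, both $\|H\|$ and $\|xw\|$ are at most $1/4$. □

Finally, we turn to the exponent $4/7$. Given a linear program and a point $z^0$, define the *enlarged instance* by adding an idle variable $x_{n+1}$, with zero cost and zero column, and setting

$$x_{n+1}^0=1,\qquad w_{n+1}^0=\|F(z^0)\|.$$

Its natural merit function is

$$\hat f=f+w_{n+1}^2+(x_{n+1}w_{n+1})^2.$$

The initial distance to a solution is unchanged, and the initial residual is multiplied by $\sqrt3$.

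**Theorem 4** *There is an absolute constant $C$ with the following property. If $M=0$ and the nonsolution $z^0\in\Omega$ is within distance $R$ of a solution, then the enlarged instance has a descent path to a solution with at most $C\Lambda^{4/7}$ segments. Conversely, for the enlarged instances of the examples in Theorem 1, every path of the corresponding class that reaches a solution has at least $c\min\{n,T\}$ segments.*

*Proof* For the converse, the enlarged residual is bounded along the path by $\sqrt3\,\Gamma\|F(z^0)\|\le\Phi$. Apply Lemma 1 to the enlarged problem. The rest of the proof of Theorem 1 concerns only the original coordinates and is unchanged.

For the upper bound, make the two reductions in the original problem, scaling $w_{n+1}$ together with $w$. Afterwards $f(z^0)=1$ and $x_{n+1}^0w_{n+1}^0\ge1$. We construct a path on whose segments $f$ is a convex quadratic with small slope, and then compensate for its variation with the idle pair.

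*Step 1: subdivision.* Put

$$g=\Lambda^{-1/7}\le1,\qquad\bar v=\min\{v^0,g^{3/2}\},\qquad\bar z=z(1-g^4/2,\ \bar v).$$

Since $\sum_i(v_i^0)^4\le1$, we have $\|v^0-\bar v\|^2\le g^{-3}$. The inequalities $D(z^0,\bar z)\ge0$ and $D(\bar z,z^*)\ge0$ give $-2\sqrt n\le\lambda(\bar z)\le R+2\Lambda$. Therefore

$$D(z^0,\bar z)\le2g^{-3},\qquad D(\bar z,z^*)\le3g^{-7}.$$

We go from $z^0$ to $\bar z$ in a first stage, and from $\bar z$ to $z^*$ in a second. In a stage with end parameters $(\tau_A,v_A)$ and $(\tau_B,v_B)$, interpolate the parameters linearly to obtain points $z_u$, $u\in[0,1]$. Then

$$D(z_u,z_{u'})=(u'-u)\big(\psi(u)-\psi(u')\big),\qquad\psi(u)=(\tau_A-\tau_B)\lambda(z_u)-u\|v_A-v_B\|^2.$$

Thus $\psi$ is nonincreasing, and its total decrease is the value of $D$ for the stage. Apply Lemma 3 with $r=\lceil Lg^{-4}\rceil$, where $L\ge1$ is an absolute constant fixed below.

For consecutive points $z=z(\tau,v)$ and $z'=z(\tau',v')$, let $d_i=\sqrt{E_i}+v_i-v_i'$. In the first stage, $\|d\|\le3g^{5/2}/L$ and $\|v\|_\infty\le1$. In the second, $\|d\|\le3g^{1/2}/L$ and $\|v\|_\infty\le g^{3/2}$. In both,

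$$\|v\|_\infty\|d\|\le3g^2/L,\qquad\|d\|^2\le9g/L,\qquad\tau-\tau'\le g^4/L. \tag{17}$$

*Step 2: separate primal and dual moves.* Join $z$ to $z'$ by two segments through $(x',y,w)$. The map $F$ is affine on each of them, and there are at most $8r$ segments in all.

The numbers $\sqrt{x_i'w_i}$ and $\sqrt{x_iw_i'}$ differ by $\sqrt{E_i}$, and their geometric mean lies in $[v_i',v_i]$. Hence the square root of the $i$-th product is within $d_i$ of $v_i$ at all three vertices.

On the two segments, write $F=F(z)+e$. The $i$-th product component of $e$ has absolute value at most $2v_id_i+d_i^2$. Since $M=0$, the primal and dual residuals change separately, so the $H$-part of $e$ has norm at most $\tau-\tau'$. From (17) and $\|F(z)\|\le1$,

$$\|e\|\le(\tau-\tau')+2\|v\|_\infty\|d\|+\|d\|^2\le16g/L,$$

$$|F(z)^\top e|\le(\tau-\tau')+2\|v\|_\infty\|d\|+\|v\|_\infty^2\|d\|^2\le16g^2/L.$$

Let $\varphi(t)$, $t\in[0,1]$, be the restriction of $f$ to one segment. It is a convex polynomial of degree at most two, and $\varphi'(t)=2(F(z)+e(t))^\top(e(1)-e(0))$. Therefore

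$$|\varphi'(t)|\le\gamma:=1100\,g^2/L.$$

Since $r\le2Lg^{-4}$, we can fix $L$ so large that $\gamma\le1/5$ and $40r\gamma^2\le1/4$. Every vertex then has $f\le1+\gamma\le5/4$.

*Step 3: the idle pair.* Suppose that the idle product has a value $\rho_0$ with $\rho_0^2\ge1/2$ at the start of a segment. Define

$$\chi(t)=\varphi(t)-\varphi(0)+5\gamma^2t,\qquad\rho(t)=\rho_0-\frac{\chi(t)}{2\rho_0}.$$

On $[0,1]$ we have $|\chi|,|\chi'|\le2\gamma$, so $\rho>0$. As $\rho$ is concave and has degree at most two, it factors as

$$\rho(t)=\rho_0(1+\kappa_1t)(1-\kappa_2t),\qquad\kappa_1\ge0,\quad0\le\kappa_2<1.$$

Along the segment, multiply $x_{n+1}$ by $1+\kappa_1t$ and $w_{n+1}$ by $1-\kappa_2t$. This gives a straight segment of the enlarged problem on which $w_{n+1}^2$ does not increase and the idle product is $\rho(t)$. Moreover,

$$\varphi(t)+\rho(t)^2=\varphi(0)+\rho_0^2-5\gamma^2t+\frac{\chi(t)^2}{4\rho_0^2}.$$

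The derivative of the right side is at most $-5\gamma^2+4\gamma^2<0$, so $\hat f$ decreases.

The same identity shows that $f+\rho^2$ falls by at most $5\gamma^2$ on the segment. This quantity is initially at least $2$. At the next vertex we therefore have

$$\rho^2\ge2-40r\gamma^2-\tfrac54\ge\tfrac12,$$

and the construction continues until the original variables reach $z^*$. A final segment takes $w_{n+1}$ to zero. Including the first reduction, there are at most $8r+2=O(\Lambda^{4/7})$ segments. □

**Remark.** The proofs use $R$ only through the last inequality in (12). If $H(z^0)=0$, the value of $\lambda$ after the first reduction can be made arbitrarily small. The upper bounds of Theorems 2–4 then hold with $\Lambda=\sqrt n$, whatever the distance to the solution.

**Remark.** Theorem 3 of [4] only requires $M$ to be positive semidefinite on the nullspace of $A$. Let $P$ be the orthogonal projector onto that space, and let $Q=(AA^\top)^{-1}A(M+M^\top P)$. Then $x^\top(M-A^\top Q)x=(Px)^\top M(Px)\ge0$. Replacing $M$ by $M-A^\top Q$ and $y$ by $y-Qx$ leaves $F$ unchanged. Hence Theorems 2 and 3 cover this case too, with distances measured in $(x,y-Qx)$.

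## 4 Conclusions

The absence of spurious stationary points established in [4] cannot be strengthened to a fixed reduction of the residual in a bounded number of descent steps. This fails even for linear programs with bounded feasible sets, started on the central path. In the ranges of $R$ given in the introduction, the worst case is of order $n^{1/4}+R^{1/2}$ inside the initial level set (Theorems 1 and 2), and of order $n^{1/3}+R^{2/3}$ for Gauss–Newton descent (Theorems 1 and 3). For descent to a solution in enlarged linear programs, it is of order $n^{2/7}+R^{4/7}$ (Theorem 4).

The lower bound for class (i) also applies to methods that never examine $f$ between iterates. Since $F$ is quadratic,

$$F(z+ts)=(1-t)F(z)+t(1-t)\big(F(z)+F'(z)s\big)+t^2F(z+s),$$

and this is a convex combination for $t\in[0,1]$. A method with iterates in $\Omega$ therefore generates a $\Gamma$-bounded path whenever its actual and linearized residuals stay below $\Gamma\|F(z^0)\|$. Condition (2) holds for damped Newton steps, and for Levenberg–Marquardt or trust-region steps that reduce the Gauss–Newton model; see [5] for a method with bounds.

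If such a method also keeps $f$ nonincreasing along each step, the stronger bound for class (iii) applies. The bound for class (ii) applies to arbitrary directions under the same line-search restriction. On our examples, allowing $f$ to rise along the path, as nonmonotone methods [6] do, reduces the least possible number of segments by a power of $n$.

The upper bounds show that the lower bounds for classes (i) and (iii) cannot be improved, but they are not algorithms: each vertex requires the solution of a weighted complementarity problem. We have not determined the worst case beyond the stated ranges of $R$. For descent paths without an idle variable, the exact exponent remains open and lies between $4/7$ and $2/3$.
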